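# Mean Square Capacity of Power Constrained Fading Channels with Imperfect or No Channel Knowledge at the Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the stabilization of a disturbance-free discrete-time LTI system over a channel with i.i.d. fading, additive Gaussian noise and output feedback. Earlier exact results for causal codes on this channel assume that the decoder knows the fading. Here the decoder has arbitrary memoryless side information, possibly none, and the power limit must hold for every fading sequence. A necessary and sufficient condition for exponential mean square stabilizability is obtained for every fading law and every state dimension. It is a single-letter min-max of a mutual information plus a relative entropy. Two consequences are derived for scalar systems, fading of finite variance and no side information. If the fading has a bounded density, the least power that stabilizes a pole $\lambda$ grows exponentially in $|\lambda|$, at an exact rate determined by a Rényi entropy of order $1/3$. If the fading can be arbitrarily close to zero, not knowing it costs at least 3 dB at low SNR, where the Shannon capacity loses nothing. Numerical examples are given.

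## I. Introduction

A wireless link in a feedback loop limits how unstable the plant may be. For moment stability this limit is generally not the Shannon capacity. It is described by the anytime capacity of [2], which is known for few channels. For analog links, [3] treats fading with linear control, [4] treats additive Gaussian noise with causal codes, and [5] treats both impairments with linear codes.

Xu, Xie and Xiao [1] study the channel with both impairments under causal codes. For a scalar plant, power $P$ and unit noise variance, they obtain the mean square capacity $-\frac12\ln\mathbb E\{(1+g^2P)^{-1}\}$, where $g$ is the fading gain. For vector plants they give separate necessary and sufficient conditions. The gap is closed in [6] for two-dimensional plants and Bernoulli fading, and [7] develops these results further. Block fading with power adaptation is treated in [8].

The decoders in [1], [6]–[8] are told every value of the fading exactly. The linear codes of [5], with which [1] compares, make no use of this information. It is therefore natural to ask how much of the capacity is due to it, and what the capacity becomes when it is noisy or absent. Related work does not answer this. In [9] the gain is unknown, but the state is sent uncoded and only bounds are obtained. In [10], [11] Gallager's function governs discrete channels that are assisted by a noiseless forward link. The results of [12], [13] on unknown fading concern the Shannon capacity.

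This paper answers the question when the power limit holds for every fading sequence. To our knowledge, it gives the first exact stabilizability condition for causal codes over this channel without exact knowledge of the fading at the decoder. The formula of [1] is a special case.

Several tools are borrowed. The converse uses a change of measure, as in the sphere-packing arguments of [11]. The code combines threshold decoding with feedback [14] and rare high-power retransmissions [15]. The scheduler is related to the exponential rule of [16]. The new ingredient is an observable statistic whose mean exceeds the required rate for every value of the fading. It tells the encoder when extra power may be spent, although the encoder does not know the fading.

Section II states the model and constructs this statistic. Sections III and IV treat scalar and vector systems. Section V contains examples, and Section VI concludes.

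## II. Problem Formulation and Preliminaries

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n.\tag{1}$$
The pair $(A,B)$ is stabilizable, and the eigenvalues of $A$, counted with multiplicity, satisfy $|\lambda_1|\ge\dots\ge|\lambda_n|\ge1$. The initial state is zero-mean Gaussian with positive definite covariance. The channel is
$$r_t=g_ts_t+w_t,\tag{2}$$
where the $w_t$ are i.i.d. standard Gaussian.

The decoder observes $y_t=(r_t,z_t)$, where the side information $z_t$ lies in a Euclidean space. The channel states $\omega_t=(g_t,z_t)$ are i.i.d. with law $\mu$, whose support is the closed set $\Omega$. The variable $x_0$ and the sequences $\{\omega_t\}$, $\{w_t\}$ are independent. The case $z_t=g_t$ is that of [1], and a constant $z_t$ means no side information. Put $\epsilon=\Pr\{g_t=0\}$.

Write $y^t=(y_0,\dots,y_t)$. A causal code chooses $s_t$ as a Borel function of $(x^t,y^{t-1})$ and $u_t$ as a Borel function of $y^t$. Both ends may share an independent random variable $\Theta$. This is only a convenience, since our code starts with $s_0=0$ and can take $\Theta=r_0$. The power constraint is
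$$\mathbb E_{\boldsymbol\omega}\{s_t^2\}\le P\quad\text{for all }t\text{ and all }\boldsymbol\omega\in\Omega^{\mathbb N},\tag{3}$$
where $P>0$ and $\mathbb E_{\boldsymbol\omega}$ is the expectation with the state sequence held fixed. The system is *exponentially mean square stabilizable* if some code satisfying (3) makes $\mathbb E\{\|x_t\|^2\}$ decay exponentially under the true law $\mu$.

**Remark 1.** Constraint (3) forbids moving power from one fading history to another. In [1] the constraint is written as $\mathbb E\{s_t^2\}\le P$, but the converse applies it conditionally on the past fading and outputs. We make the conditioning on the fading explicit. The purely unconditional constraint defines a different problem, studied for known erasures in [17].

All logarithms are natural, $H$ denotes differential entropy, and $D$ denotes relative entropy. Let $\mathcal P$ be the set of laws on $\mathbb R$ with second moment at most $P$. For $p\in\mathcal P$ and a law $\nu$ on $\Omega$, let $J_{p,\nu}$ be the joint law of the input $s$ and the observation $y$ when $s\sim p$ and $\omega\sim\nu$ are independent. Let $I(p,\nu)$ be their mutual information. For real $v\ge1$ define
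$$F_v(p,\nu)=I(p,\nu)+\frac v2D(J_{p,\nu}\|J_{p,\mu}),\qquad C_v=\inf_\nu\,\sup_{p\in\mathcal P}F_v(p,\nu).\tag{4}$$

**Lemma 1** (Donsker–Varadhan, see [18]). *Let $J,J'$ be laws on a Euclidean space. If $D(J\|J')$ and $\int e^\phi dJ'$ are finite, then $\int\phi\,dJ$ exists in $[-\infty,\infty)$ and*
$$\int\phi\,dJ-\ln\int e^\phi dJ'\le D(J\|J').$$
*The supremum of the left side over bounded continuous $\phi$ equals $D(J\|J')$, whether finite or not.*

**Lemma 2.** *For every kind of side information,*
$$C_v\le\bar C_v:=-\frac v2\ln\mathbb E\{(1+g^2P)^{-1/v}\}\le\frac v2\ln\frac1\epsilon.\tag{5}$$
*If $z_t=g_t$, then $C_v=\bar C_v$.*

*Proof.* By data processing and the Gaussian capacity formula,
$$F_v(p,\nu)\le\int\tfrac12\ln(1+g^2P)\,d\nu+\tfrac v2D(\nu\|\mu).$$
Equality holds when $z=g$ and $p=N(0,P)$. By Lemma 1 the right side is at least $\bar C_v$, and it equals $\bar C_v$ for $d\nu\propto(1+g^2P)^{-1/v}d\mu$. The expectation in (5) is at least $\epsilon$. ∎

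The code design rests on a dual description of $C_v$. A *test* is a triple $(p,\ell,\zeta)$, where $p\in\mathcal P$ and $\ell,\zeta$ are bounded Borel functions of $(s,y)$, continuous in $y$, such that
$$\int e^{\ell(s,y)}p(ds)\le1\ \text{ for all }y,\qquad\int e^{\zeta}\,dJ_{p,\mu}\le1.\tag{6}$$
The function $\ell$ will serve as a decoding metric, and $\zeta$ measures evidence against the true channel law. The *profile* of the test is
$$\psi(\omega)=\int\Big(\ell+\frac v2\zeta\Big)\,dJ_{p,\delta_\omega}.$$
It belongs to the space $C_b(\Omega)$ of bounded continuous functions.

**Lemma 3.** *If $0\le R<C_v$, there is a test with $\int s^2dp<P$ and $\inf_\Omega\psi>R$.*

*Proof.* We begin with two properties of the set $\mathcal T$ of profiles.

First, $\mathcal T$ is convex. Given two tests and weights $\theta_1+\theta_2=1$, put $p=\sum\theta_ip_i$ and $\ell=\sum\theta_i\frac{dp_i}{dp}(s)\,\ell_i$, and define $\zeta$ likewise. Convexity of the exponential gives (6), and the profile is $\sum\theta_i\psi_i$.

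Second, for every law $\nu$ on $\Omega$,
$$\sup_{\psi\in\mathcal T}\int\psi\,d\nu\ge\sup_{p\in\mathcal P}F_v(p,\nu).\tag{7}$$
To see this, fix $p$ and bounded continuous $\phi_1,\phi_2$, and take
$$\ell=\phi_1-\ln\int e^{\phi_1(s',y)}p(ds'),\qquad\zeta=\phi_2-\ln\int e^{\phi_2}dJ_{p,\mu}.$$
By Jensen's inequality, the mean of $\ell$ under $J_{p,\nu}$ is at least $\int\phi_1dJ_{p,\nu}-\ln\int e^{\phi_1}dJ'$, where $J'$ is the product of the marginals of $J_{p,\nu}$. Lemma 1 now gives (7).

Suppose that $\mathcal T$ misses the open convex set $\mathcal O=\{\psi\in C_b(\Omega):\inf\psi>R\}$. By the Hahn–Banach theorem, some nonzero continuous linear functional $\Lambda$ satisfies $\sup_{\mathcal T}\Lambda\le\inf_{\mathcal O}\Lambda$. Since $\mathcal O$ is stable under the addition of nonnegative functions, $\Lambda$ is positive. Normalize it by $\Lambda1=1$. Then $\Lambda\le R$ on $\mathcal T$.

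We show that $\Lambda$ is integration against a probability law. Fix $M>0$. Choose a continuous, compactly supported function $\chi(y)\in[0,1]$ that equals one with probability at least $1-e^{-M}$ when $s=\sqrt P$ and $\omega\sim\mu$. Then $(\delta_{\sqrt P},\,0,\,M(1-\chi)-\ln2)$ is a test. Its profile is $\frac v2(M(1-\bar\chi)-\ln2)$, where $\bar\chi(g,z)=\mathbb E\{\chi(g\sqrt P+w,z)\}$ vanishes at infinity. Hence
$$\Lambda\bar\chi\ge1-(2R/v+\ln2)/M.$$
As $M$ is arbitrary, the Riesz measure $\nu$ that represents $\Lambda$ on functions vanishing at infinity has mass one. Positivity gives $\Lambda\psi\ge\int\psi\,d\nu$ for every nonnegative $\psi\in C_b(\Omega)$. Applying this also to $\|\psi\|_\infty-\psi$ gives equality.

By (7), $\sup_pF_v(p,\nu)\le R<C_v$, a contradiction. So some test has $\inf\psi>R$. Mixing it with a small weight of the test $(\delta_0,0,0)$ makes the power inequality strict. ∎

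## III. Scalar Systems

Consider first
$$x_{t+1}=\lambda x_t+u_t,\qquad|\lambda|\ge1.\tag{8}$$

**Theorem 1.** *System (8) is exponentially mean square stabilizable over channel (2) under constraint (3) if and only if*
$$\ln|\lambda|<C_1=\inf_\nu\,\sup_{p\in\mathcal P}\Big[I(p,\nu)+\tfrac12D(J_{p,\nu}\|J_{p,\mu})\Big].$$
*If $\ln|\lambda|>C_1$, then $\mathbb E\{x_t^2\}$ is unbounded for every code satisfying (3).*

Thus $C_1$ is the mean square capacity. By Lemma 2 it is the capacity of [1] when $z_t=g_t$.

### A. Proof of Necessity

The idea is to run the code under a different fading law, for which (3) still limits the power. The first two steps are written for any $n$ and $v$, for use in Section IV. Suppose that $\tilde x_t=e^{\gamma t}x_t$ is bounded in mean square for some $\gamma\ge0$. Fix $\nu$ with $F:=\sup_pF_v(p,\nu)<\infty$. A subscript $\nu$ refers to the same code operated with i.i.d. states of law $\nu$.

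*1) Information bound.* Let $p_k$ be the law of $s_k$ under $\nu$. Averaging (3) gives $p_k\in\mathcal P$. Put $I_t=I_\nu(x_0;y^{t-1}\mid\Theta)$, and let $D_t$ be the relative entropy of the law of $(x_0,\Theta,y^{t-1})$ under $\nu$ with respect to its law under $\mu$.

The input $s_k$ is a function of $(x_0,\Theta,y^{k-1})$, and $y_k$ depends on these variables only through $s_k$. The chain rules therefore give
$$I_t\le\sum_{k<t}I(p_k,\nu),\qquad D_t=\sum_{k<t}D(J_{p_k,\nu}\|J_{p_k,\mu}).$$
Consequently,
$$I_t+\tfrac v2D_t\le tF.\tag{9}$$

*2) Entropy bound.* Lemma 1 with $\phi=2\ln(1+\|\tilde x_t\|)$ gives $\mathbb E_\nu\{\ln(1+\|\tilde x_t\|)\}\le\frac12D_t+O(1)$. Let $U$ be a deterministic matrix with $k$ orthonormal columns, and let $\delta>0$. Comparison with the density on $\mathbb R^k$ proportional to $(1+\|\xi\|)^{-k-\delta}$ yields
$$H_\nu(U'\tilde x_t\mid y^{t-1},\Theta)\le\tfrac{k+\delta}2D_t+O(1),\tag{10}$$
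where the constant does not depend on $t$ or $U$.

*3) Conclusion.* Take $n=v=1$. Since $x_t-\lambda^tx_0$ is a function of $(y^{t-1},\Theta)$, the left side of (10) equals $t(\ln|\lambda|+\gamma)+H(x_0)-I_t$. By (9),
$$t(\ln|\lambda|+\gamma)\le(1+\delta)tF+O(1).$$
Let $t\to\infty$ and $\delta\to0$, and take the infimum over $\nu$. This gives $\ln|\lambda|+\gamma\le C_1$, which proves both necessity statements. ∎

### B. Proof of Sufficiency

As in [1], [19], the decoder estimates $x_0$ and then controls. Write $x_0=\sum\theta_ie_i$ in a real Jordan basis, so that $\|A^te_i\|\le\mathrm{poly}(t)|\lambda_i|^t$. By the *digits* of $\theta_i$ we mean the binary digits of $\frac12+\frac1\pi\arctan\theta_i$.

**Lemma 4.** *Suppose that at time $t$ the decoder holds, for each $i$, a string whose first $b_i(t)/\ln2$ entries are the first digits of $\theta_i$. The decoder need not know $b_i(t)$. If $\sum_i|\lambda_i|^{2t}\mathbb E\{e^{-2b_i(t)}\}$ decays exponentially, then some controller makes $\mathbb E\{\|x_t\|^2\}$ decay exponentially.*

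*Proof.* Read the string as a number in $[0,1]$, project it onto the image of $[-t,t]$, and invert the arctangent map. The result satisfies
$$|\hat\theta_i-\theta_i|\le\pi(1+t^2)e^{-b_i(t)}+(|\theta_i|-t)^+.$$
The last term decays faster than any exponential in mean square. Thus, with $\hat x_t=\sum\hat\theta_ie_i$, the error $A^t(\hat x_t-x_0)$ decays exponentially in mean square.

Choose $K$ with $A+BK$ stable and apply $u_t=K(A^t\hat x_t+\sum_{k=1}^tA^{t-k}Bu_{k-1})$. Then $x_{t+1}=(A+BK)x_t+BKA^t(\hat x_t-x_0)$, and the claim follows. ∎

Choose $\gamma>0$ such that $a=\ln|\lambda|+\gamma$ satisfies $a+\gamma<C_1$. By (5), $\epsilon<e^{-2a}$. Lemma 3 supplies a test with power $P'<P$ and $\psi\ge a+\gamma$ on $\Omega$. Put $\beta=\|\ell\|_\infty$.

*1) Encoder/decoder design.* We will choose first a small $\eta\in(0,1)$ and then a large integer $t_0\ge\eta^{-2}$. The input is zero before $t_0$. Epoch $j$ occupies the times $t_j\le t<t_{j+1}=t_j+N_j$, where $N_j=\lceil\eta^2t_j\rceil$. Thus
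$$\eta^2t_j\le N_j\le2\eta^2t_j.$$
Within an epoch we write $N=N_j$, and $\sum\ell$ and $\sum\zeta$ denote sums over its pairs $(s_t,y_t)$. In each epoch the encoder uses either an *ordinary code* or a *rescue code*. The decoder is not told which, and runs both decoding rules. All codebook entries are drawn independently using $\Theta$.

*Ordinary code.* The digits that follow the decoder's current string are split into packets of $m=\lceil\sqrt N\rceil$ bits. At each time, each of the $2^m$ candidate packets is assigned a fresh input drawn from $p$. The encoder sends the input assigned to the true packet.

For each candidate, the decoder accumulates the values of $\ell$ at that candidate's inputs and the observed outputs. When a score reaches $\tau=m\ln2+2\ln N$, it outputs that candidate, breaking ties in a fixed order. All scores are then reset and the next packet begins. An unfinished packet is discarded at the end of the epoch.

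Fix any state sequence. By (6), the exponential of a wrong candidate's score is a nonnegative supermartingale. By the maximal inequality, that score reaches $\tau$ with probability at most $e^{-\tau}$. At most $N$ packets are started, so
$$\Pr\nolimits_{\boldsymbol\omega}\{\text{some packet is wrong}\}\le N2^me^{-\tau}=1/N.\tag{11}$$

The score of the true candidate never exceeds $\tau+\beta$. Hence, if $k$ packets are output, $\sum\ell\le(k+1)(\tau+\beta)$. We also have $\sum\ell\le\beta N$, $m=o(N)$ and $m\ln2/(\tau+\beta)\uparrow1$ in the limit $N\to\infty$. For large $t_0$ it follows that
$$km\ln2\ge\sum\ell-\eta N.\tag{12}$$

*Rescue code.* The message is the word formed by the first $\lceil at_{j+1}/\ln2\rceil$ digits. Each possible word is assigned $N$ independent uniform symbols from $\{1,\dots,Q\}$. Symbol $k$ is sent with amplitude $M_k=M(2\rho)^{2k}$, where $\rho>1$. The decoder reads symbol $k$ if $M_k/(2\rho)<|r_t|<2\rho M_k$, and reads nothing if there is no such $k$. These intervals are disjoint. A word is *accepted* if at least $\delta N$ of its symbols match the readings.

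The constants are chosen as follows. Since $\epsilon<e^{-2a}$, we can fix $\delta\in(0,\frac12)$ with
$$e^{H_2(\delta)}(\epsilon+\delta)^{1-\delta}\le e^{-2a},$$
where $H_2$ is the binary entropy. Next choose $\rho$ and $M$ so that the event $\{1/\rho<|g_t|<\rho,\ |w_t|<M/(2\rho)\}$ has probability at least $1-\epsilon-\delta$. On this event the symbol is read correctly. Under the true law, the binomial tail bound gives
$$\Pr\{\text{the word sent is not accepted}\}\le e^{-2aN}.\tag{13}$$

Call an epoch of either type *false* if a rescue word that was not sent is accepted. The symbols of such a word are independent of the readings, so it is accepted with probability at most $2^NQ^{-\delta N}$. There are at most $2e^{at_{j+1}}$ words, and $t_{j+1}\le2N/\eta^2$. We can therefore fix $Q$ so that, for every state sequence,
$$\Pr\nolimits_{\boldsymbol\omega}\{\text{epoch }j\text{ is false}\}\le e^{-2at_{j+1}}.\tag{14}$$
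None of $\delta,\rho,M,Q$ depends on $t_0$ or $j$. Bounds (11), (13) and (14) hold conditionally on $x_0$ and all earlier epochs.

*Switching rule.* The decoder's string is initially empty and is updated at the end of each epoch. If a rescue word is accepted, it replaces the string, with ties broken in a fixed order. Otherwise the packets output by the ordinary decoder are appended.

A rescue epoch is *good* if it is not false and the word sent is accepted. An ordinary epoch is *good* if it is not false, all its packets are correct, and
$$\sum\ell+\tfrac12\sum\zeta\ge aN.\tag{15}$$
The encoder can check these conditions through the feedback link. It uses the ordinary code in epoch $0$ and after every good epoch, and the rescue code otherwise. By induction, the decoder's whole string is correct at the start of every ordinary epoch.

*2) Power.* Fix any $\boldsymbol\omega\in\Omega^{\mathbb N}$. In an ordinary epoch, the inputs sent are i.i.d. with law $p$. The summands $\ell+\frac12\zeta$ in (15) are therefore independent and bounded, with means $\psi(\omega_t)\ge a+\gamma$.

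By Chebyshev's inequality, (11) and (14), an ordinary epoch fails to be good with probability $O(1/N_j)$, uniformly in $\boldsymbol\omega$. Since $t_j\ge(1+\eta^2)^jt_0$, the probability that the rescue code is ever used is $O(1/t_0)$. Hence
$$\mathbb E_{\boldsymbol\omega}\{s_t^2\}\le P'+M_Q^2\,O(1/t_0),$$
and (3) holds for large $t_0$.

*3) Stability.* Let $b_j/\ln2$ be the length of the longest correct prefix of the string at time $t_j$, and put $\Psi_j=at_j-b_j$. The following properties hold with $c=1$.

- **(P1)** If no rescue word is accepted in epoch $j$, then $\Psi_{j+1}\le\Psi_j+(a+c\eta)N_j$.
- **(P2)** After a good ordinary epoch, $\Psi_{j+1}\le\Psi_j+\frac12\sum\zeta+c\eta N_j$.
- **(P3)** Always $\Psi_{j+1}\le(a+c\eta)t_{j+1}$. After a good rescue epoch, $\Psi_{j+1}\le c\eta t_{j+1}$.

Property (P1) holds because appending never shortens a correct prefix. Property (P2) follows from (12) and (15). Property (P3) follows from $b_{j+1}\ge0$ and the length of a rescue word.

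Set $V_j=e^{2\Psi_j}$ if epoch $j$ is ordinary, and $V_j=e^{2\Psi_j-2aN_j}$ otherwise. Work under the true law, conditionally on $x_0$ and the earlier epochs. The possible outcomes of epoch $j$ contribute to the mean of $V_{j+1}$ as follows.

| Outcome | Contribution at most | Reason |
|---|---|---|
| False | $e^{2c\eta t_{j+1}}$ | (14), (P3) |
| Ordinary and good | $e^{2c\eta N_j}V_j$ | (P2), and $\mathbb E\{e^{\sum\zeta}\}\le1$ by (6) |
| Ordinary, neither good nor false | $e^{2c\eta N_j}V_j$ | (P1), $N_{j+1}\ge N_j$ |
| Rescue and good | $e^{2c\eta t_{j+1}}$ | (P3) |
| Rescue, neither good nor false | $e^{2c\eta N_j}V_j$ | (13), (P1), $N_{j+1}\ge N_j$ |

Therefore $\mathbb E\{V_{j+1}\}\le2e^{2c\eta N_j}\mathbb E\{V_j\}+2e^{2c\eta t_{j+1}}$, which gives $\mathbb E\{V_j\}\le2^j(V_0+2)e^{2c\eta t_j}$. The factor $2^j$ is at most polynomial in $t_j$. For $t_j\le t<t_{j+1}$,
$$|\lambda|^{2t}\mathbb E\{e^{-2b_j}\}\le e^{-2\gamma t+4aN_j}\mathbb E\{V_j\}\le\mathrm{poly}(t)\,e^{-2\gamma t+(2c+8a)\eta t}.\tag{16}$$
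Choose $\eta$ with $(2c+8a)\eta\le\gamma$. Lemma 4 completes the proof of Theorem 1. ∎

**Remark 2.** The penalty in (4) compares the laws of what the encoder observes, and can be smaller than $D(\nu\|\mu)$. The reason is that noise can imitate a fade. The encoder may spend extra power when no fading sequence explains its observations, but it cannot do so merely because the channel looks bad.

### C. The Cost of Not Knowing the Fading

For a probability density $f$ on $\mathbb R$, put
$$\kappa(f)=\int f(g)^{1/3}|g|^{-2/3}\,dg.$$
Then $\frac32\ln\kappa(f)$ is the Rényi entropy of order $1/3$ of the gain, relative to the measure $dg/|g|$.

**Theorem 2.** *Suppose that there is no side information and that $0<\mathbb E\{g^2\}<\infty$.*

*(a) If $g$ has a bounded density $f$, then as $P\to\infty$,*
$$C_1=\ln\ln P-\tfrac32\ln\kappa(f)+o(1).$$
*Hence the infimal power that stabilizes (8) under (3) is $\exp\{(\kappa(f)^{3/2}+o(1))|\lambda|\}$ as $|\lambda|\to\infty$.*

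*(b) If $0$ lies in the support of $g$, then $C_1\le\frac14\mathbb E\{g^2\}P$ for all $P$, whereas $\bar C_1=(\frac12+o(1))\mathbb E\{g^2\}P$ as $P\to0$.*

*Proof.* We use the following consequence of Lemma 1, applied to each term of $F_1$. If $p\in\mathcal P$ and two possibly unbounded functions $\ell,\zeta$ satisfy (6), then
$$\ell+\tfrac12\zeta=R\ \text{ almost everywhere}\quad\Longrightarrow\quad C_1\ge R.\tag{17}$$

*Lower bound in (a).* Let $p$ have density $1/(Z_0|s|)$ on $\ln P\le|s|\le\sqrt P$, so that $Z_0=(1+o(1))\ln P$. Let $f_P$ be the density of $\xi=r/s=g+w/s$ under the true law, and put $f_P^*=f_P^{1/3}|\xi|^{-2/3}/\kappa(f_P)$. Define
$$\ell=\ln\big(Z_0|\xi|f_P^*(\xi)\big),\qquad\zeta=\ln\big(f_P^*(\xi)/f_P(\xi)\big).$$
The substitution $s\mapsto r/s$ verifies the first condition in (6), and the second holds with equality. Moreover $\ell+\frac12\zeta=\ln Z_0-\frac32\ln\kappa(f_P)$.

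By (17), it remains to show that $\kappa(f_P)\to\kappa(f)$. We have $f_P\le\|f\|_\infty$ and $f_P\to f$ in $L^1$, so the integrals converge on bounded intervals. The second moments of $f_P$ are bounded, and Hölder's inequality controls the tails uniformly:
$$\int_{|\xi|>T}f_P^{1/3}|\xi|^{-2/3}d\xi\le\Big(\int\xi^2f_P\,d\xi\Big)^{1/3}(2/T)^{2/3}.$$

*Upper bound in (a).* We use the duality method of [12]. Let $f^*=f^{1/3}|g|^{-2/3}/\kappa(f)$, and let $\nu$ be $f^*$ conditioned on $1/T\le|g|\le T$. Put $H^*=H_\nu(g)-\mathbb E_\nu\{\ln|g|\}$. Direct calculation gives
$$H^*-\tfrac12D(\nu\|\mu)=\tfrac32\ln\kappa(f)-\tfrac32D(\nu\|f^*),\tag{18}$$
and the last term tends to zero as $T\to\infty$.

Let $W^\nu_s$ be the output density for input $s$ and fading law $\nu$. For any density $q$ we have $I(p,\nu)\le\int D(W_s^\nu\|q)\,p(ds)$. Take $q=(1-\delta)q_1+\delta N(0,1)$, where
$$q_1(r)=\frac{e^{-r^2/(P\ln P)}}{Z_1(1+|r|)},\qquad Z_1=(1+o(1))\ln P.$$
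For $|s|\ge2T/\delta$ we have $H_\nu(gs+w)\ge H_\nu(g)+\ln|s|$ and
$$\mathbb E_\nu\{\ln(1+|gs+w|)\}\le\ln|s|+\mathbb E_\nu\{\ln|g|\}+\delta.$$
Therefore
$$D(W_s^\nu\|q)\le\ln\frac{Z_1}{1-\delta}-H^*+\delta+\frac{T^2s^2+1}{P\ln P}.$$
For $|s|<2T/\delta$, convexity bounds the divergence by $\ln(1/\delta)+T^2s^2/2$, so the same inequality holds once $P$ is large. Integrate over $p$ and use $D(J_{p,\nu}\|J_{p,\mu})\le D(\nu\|\mu)$ together with (18). Letting $P\to\infty$, then $\delta\to0$, then $T\to\infty$ proves the upper bound. The power formula follows from Theorem 1.

*Proof of (b).* Choose $\nu=\delta_0$, for which $I(p,\nu)=0$. Writing $W_s=W_s^\mu$, we get
$$C_1\le\frac P2\,\sup_{s\ne0}\frac{D(W_0\|W_s)}{s^2}.\tag{19}$$
By convexity, $D(W_0\|W_s)\le\mathbb E\{g^2\}s^2/2$. The expansion of $\bar C_1$ follows by dominated convergence. ∎

**Remark 3.** Double-logarithmic growth is familiar for the Shannon capacity [12], where the constant term involves Shannon entropy. In (a) the Rényi entropy takes its place. If the decoder knows the gain, a power of order $\lambda^4$ suffices under the same assumptions, since $\mathbb E\{(1+g^2P)^{-1}\}\le\pi\|f\|_\infty/\sqrt P$. Part (b) has no counterpart for the Shannon capacity, whose slope at $P=0$ is $\frac12\mathbb E\{g^2\}$ whether or not the gain is known [13].

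## IV. Vector Systems

With several unstable modes, the encoder must decide which mode to serve. It must also choose an input law and a decoding metric, and the best choice may depend on how many modes are competing for the channel. For integer $k$ put $L_k=\sum_{i\le k}\ln|\lambda_i|$, and extend $L_v$ to real $v\in[1,n]$ by linear interpolation.

**Theorem 3.** *System (1) is exponentially mean square stabilizable over channel (2) under constraint (3) if and only if*
$$L_v<C_v\qquad\text{for every real }v\in[1,n].\tag{20}$$
*If $L_v>C_v$ for some such $v$, then $\mathbb E\{\|x_t\|^2\}$ is unbounded for every code satisfying (3).*

*Proof.* For necessity, keep the notation of Section III-A. Let the columns of $U$ and $V$ be the leading $k$ left and right singular vectors of $A^t$, and let $\Sigma$ be the diagonal matrix of the corresponding singular values. Then $U'x_t-\Sigma V'x_0$ is a function of $(y^{t-1},\Theta)$.

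Weyl's inequality gives $\ln\det\Sigma\ge tL_k$. Also, $H(V'x_0)$ is bounded below uniformly in $t$, because $x_0$ is a nondegenerate Gaussian vector. Thus (10) implies
$$t(L_k+k\gamma)\le I_t+\tfrac{k+\delta}2D_t+O(1),\qquad k=1,\dots,n.$$
Convex combinations of consecutive inequalities give the same statement with $v$ in place of $k$. By (9), its right side is at most $(1+\delta)tF+O(1)$. Hence $L_v+v\gamma\le C_v$, which proves both necessity statements.

For sufficiency, apply Lemma 3 at each $v$ with $R=L_v$. The profile of a fixed test is continuous in $v$, uniformly in $\omega$. By compactness of $[1,n]$, there are finitely many tests and a number $\gamma>0$ such that, for each $v$, one of these tests satisfies
$$\inf_\Omega\psi\ge L_v+(v+1)\gamma.$$
Their powers are at most some $P'<P$, and their metrics $\ell$ are bounded by some $\beta$. Put $a_i=\ln|\lambda_i|+\gamma$ and $a=a_1$. Decrease $\gamma$ if necessary so that $a<C_1$.

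The decoder now keeps $n$ strings. Let $b_{i,j}/\ln2$ be the length of the longest correct prefix of string $i$ at time $t_j$. Define
$$q_{i,j}=a_it_j-b_{i,j},\qquad\Phi(q,T)=T\ln\sum_ie^{q_i/T},\qquad\Psi_j=\Phi(q_{\cdot,j},\eta t_j).$$
The function $\Phi$ increases in each $q_i$, and its gradient in $q$ is a probability vector. It also satisfies
$$0\le\Phi-\max_iq_i\le T\ln n,\qquad0\le\partial_T\Phi\le\ln n,\qquad\Delta'\nabla_q^2\Phi\,\Delta\le\|\Delta\|_\infty^2/T.\tag{21}$$

At the start of epoch $j$, let $\alpha=\nabla_q\Phi(q_{\cdot,j},\eta t_j)$. Let $i^*$ be the first index maximizing $\alpha_i$, and set $v=1/\alpha_{i^*}\in[1,n]$. The decoder computes these quantities from the full lengths of its strings, which gives the true values in every ordinary epoch.

The ordinary code extends string $i^*$ using the test assigned to $v$. Condition (15) becomes
$$\sum\ell+\tfrac v2\sum\zeta\ge(L_v+v\gamma)N.\tag{22}$$
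A rescue word carries the first $\lceil at_{j+1}/\ln2\rceil$ digits of every $\theta_i$, and $Q$ is enlarged so that (14) still holds. The rest of the design is unchanged. The proof of (3) is also unchanged, because there are finitely many tests and the summands in (22) have means at least $L_v+v\gamma+\gamma$.

It remains to verify (P1)–(P3). Take
$$c=1+\ln n+(a+\beta+1)^2,$$
which does not depend on $\eta$. Properties (P1) and (P3) follow from monotonicity and (21).

For (P2), the numbers $v\alpha_i$ lie in $[0,1]$ and sum to $v$. Since the $a_i$ are nonincreasing,
$$\sum_i\alpha_ia_i\le(L_v+v\gamma)/v.$$
After a good ordinary epoch, (12) gives $q_{i,j+1}\le q_{i,j}+\Delta_i$, where
$$\Delta_i=a_iN-\Big(\sum\ell-\eta N\Big)\mathbf 1\{i=i^*\},\qquad\|\Delta\|_\infty\le(a+\beta+1)N.$$
Taylor's formula, (21) and $N\le2\eta^2t_j$ now yield
$$
\begin{aligned}
\Psi_{j+1}-\Psi_j&\le\sum_i\alpha_i\Delta_i+\frac{\|\Delta\|_\infty^2}{2\eta t_j}+\eta N\ln n\\
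&\le\frac{(L_v+v\gamma)N-\sum\ell}{v}+c\eta N\\
&\le\tfrac12\sum\zeta+c\eta N,
\end{aligned}
$$
where the last step is (22).

The bound on $\mathbb E\{V_j\}$ in Section III-B therefore applies. Since $q_{i,j}\le\Psi_j$, inequality (16) holds for every mode. Lemma 4 completes the proof. ∎

**Remark 4.** When $z_t=g_t$, the function $C_v=\bar C_v$ is an infimum of affine functions of $v$, hence concave. It then suffices to check integer $v$ in (20). We do not know whether the noninteger values can be omitted for general side information.

## V. Numerical Illustrations

### A. Scalar Systems

Suppose that there is no side information. For standard Gaussian fading, the rate in Theorem 2(a) is
$$\kappa^{3/2}=(3/\pi)^{1/4}\,\Gamma(1/6)^{3/2}\approx12.98.$$
For a Rayleigh distributed gain it is $\frac{\sqrt3}2\Gamma(1/3)^{3/2}\approx3.80$.

At low SNR the loss can far exceed 3 dB. For standard Gaussian fading, $W_s=N(0,1+s^2)$, and (19) gives
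$$C_1\le\frac P4\max_{\sigma>0}\frac{\ln(1+\sigma)-\sigma/(1+\sigma)}{\sigma}<0.0541P.$$
For a lower bound, put $G(r)=\int W_s(r)^{1/3}p(ds)$ and $Z=\int G^3dr$. Applying (17) with $e^\ell=W_s^{1/3}/G$ and $e^\zeta=G^2W_s^{-2/3}/Z$ gives the Gallager-type bound $C_1\ge-\frac12\ln Z$.

Let $p$ put mass $2P/5$ at $\sqrt{5/2}$ and the rest at zero. Expanding in $P$ yields
$$C_1\ge\tfrac35\Big(1-(7/2)^{1/3}(3/8)^{1/2}\Big)P-O(P^2)\ge0.0421P-O(P^2).$$
Since $\bar C_1\sim P/2$, not knowing this fading costs between 9.6 and 10.8 dB as $P\to0$.

### B. Vector Systems

Consider the two-dimensional example of [1], in which $g\in\{0,1\}$, $\epsilon=0.8$ and $P=1$. If the decoder knows $g$, the exact region is
$$\ln|\lambda_1|<\bar C_1\approx0.0527,\qquad\ln|\lambda_1|+\ln|\lambda_2|<\bar C_2\approx0.0604.$$

Suppose instead that there is no side information. Let $\mathcal E_\sigma=e^{\mathcal B_\sigma-\sigma/2}$, where $\mathcal B$ is a standard Brownian motion. Then $D(W_0\|W_s)=-\mathbb E\{\ln(\epsilon+(1-\epsilon)\mathcal E_{s^2})\}$. Itô's formula, the inequality $(x+y)^2\ge4xy$ and $\mathbb E\{\mathcal E_\sigma\}=1$ give
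$$D(W_0\|W_s)=\frac12\int_0^{s^2}\mathbb E\bigg\{\frac{(1-\epsilon)^2\mathcal E_\sigma^2}{(\epsilon+(1-\epsilon)\mathcal E_\sigma)^2}\bigg\}d\sigma\le\frac{1-\epsilon}{8\epsilon}s^2.$$
By (19) and Theorem 3, exponential stabilization now requires $\ln|\lambda_1|<1/64\approx0.0156$.

Thus more than 70% of the capacity $\bar C_1$ in this example is due to the decoder's knowledge of the fading. The remainder is below the value $0.0170$ for the linear codes of [5]. This is consistent, because those codes meet only the unconditional power constraint.

## VI. Conclusion

This paper determined when a disturbance-free LTI system can be exponentially mean square stabilized over an i.i.d. fading channel with output feedback, arbitrary memoryless side information and a power limit for every fading sequence. The condition is a min-max over fading laws and input laws. For scalar systems without side information, and under the fading assumptions of Theorem 2, it gives the exact growth rate of the required power and a loss of at least 3 dB at low SNR. Process noise, fading with memory, and non-exponential convergence on the boundary of (20) are not covered.

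## References

[1] L. Xu, L. Xie and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," *Proc. IEEE CDC*, 2015; arXiv:1509.04784.

[2] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, 2006.

[3] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, 2005.

[4] J. S. Freudenberg, R. H. Middleton and V. Solo, "Stabilization and disturbance attenuation over a Gaussian communication channel," *IEEE Trans. Autom. Control*, 2010.

[5] N. Xiao and L. Xie, "Analysis and design of discrete-time networked systems over fading channels," *Proc. Chinese Control Conf.*, 2011.

[6] L. Xu, Y. Mo and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999.

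[7] L. Xu, Y. Mo, L. Xie and N. Xiao, "Mean square stabilization of linear discrete-time systems over power-constrained fading channels," *IEEE Trans. Autom. Control*, 2017.

[8] L. Su, V. Gupta and G. Chesi, "Stabilization of linear systems across a time-varying AWGN fading channel," arXiv:1907.13024.

[9] J. Ding, Y. Peres, G. Ranade and A. Zhai, "When multiplicative noise stymies control," arXiv:1612.03239.

[10] A. Sahai, "Stabilization using both noisy and noiseless feedback," arXiv:cs/0610141.

[11] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, 2008.

[12] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, 2003.

[13] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, 2002.

[14] Y. Polyanskiy, H. V. Poor and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, 2011.

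[15] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, 2010.

[16] S. Shakkottai and A. L. Stolyar, "Scheduling for multiple flows sharing a time-varying channel: the exponential rule," *Amer. Math. Soc. Transl.*, 2002.

[17] A. Sahai and Q. Xu, "The anytime reliability of the AWGN+erasure channel with feedback," *Proc. Allerton Conf.*, 2004.

[18] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

[19] U. Kumar, J. Liu, V. Gupta and J. N. Laneman, "Stabilizability across a Gaussian product channel: necessary and sufficient conditions," *IEEE Trans. Autom. Control*, 2014.
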